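# A short proof of error estimates for the discrete regularization of convex linear-quadratic control problems with bang–bang solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized Euler discretization of convex linear-quadratic control problems with Lipschitz data and box constraints. If the switching function has finitely many zeros, each of order at most $k$, a theorem of Seydenschwanz bounds the errors in control, state and adjoint state by $\mathcal O((h+\alpha)^{1/(k+1)})$. Here $h$ is the mesh size and $\alpha$ the regularization parameter. We give a short, self-contained proof that uses no growth inequality for the controls, no estimate of optimal values and no perturbed optimality system. Under the same assumptions it yields the sharp exponent $1/k$, known from later work, for all $h$ and $\alpha$.

**Keywords** Linear-quadratic optimal control · Bang–bang control · Regularization · Euler discretization

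**Mathematics Subject Classification** 49M25 · 49N10 · 49J30

## 1 Introduction

The subject of this note is the control problem

$$
\begin{aligned}
\text{(OS)}\qquad \min\ & f(x,u)\\
\text{s.t. }\ & \dot x(t)=A(t)x(t)+B(t)u(t)\quad\text{a.e. on }[0,T],\qquad x(0)=a,\\
& u(t)\in U\quad\text{a.e. on }[0,T],
\end{aligned}
$$

with state $x(t)\in\mathbb R^n$, control $u(t)\in\mathbb R^m$ and cost

$$
f(x,u):=\tfrac12x(T)^\top Qx(T)+q^\top x(T)+\int_0^T\Big(\tfrac12x^\top Wx+x^\top Su+w^\top x+r^\top u\Big)\,dt .
$$

The matrix functions $A,B,W,S$ and the vector functions $w,r$ are Lipschitz continuous on $[0,T]$. The control set is the box $U:=\{u\in\mathbb R^m\mid b_l\le u\le b_u\}$, where $b_l<b_u$.

Euler's method for such problems with bang–bang solutions was analyzed in [1], and its combination with regularization in [3]. Seydenschwanz [11] admitted zeros of order $k$ of the switching function. His main result, [11, Theorem 5.1], is an error estimate of order $(h+\alpha)^{1/(k+1)}$ under Assumptions (AC), (A1) and (A2)$^k$ below. Its proof combines the convergence of optimal values with a growth inequality of the form

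$$
\int_0^T(\sigma^0)^\top(u-u^0)\,dt\ \ge\ \beta\,\|u-u^0\|_1^{k+1},\tag{1}
$$

where $u^0$ is the optimal control and $\sigma^0$ its switching function. For $k=1$ this inequality goes back to Felgenhauer [7].

The better exponent $1/k$ was obtained for linear problems in [8] and [11, Sect. 6]. For linear-quadratic problems it comes from the calmness results of Alt, Schneider and Seydenschwanz [2], applied there to the implicit Euler method, and from the metric subregularity results of Preininger, Scarinci and Veliov [10]. Control-affine problems are treated in [6, 9]. This approach regards the discrete solution as a solution of a perturbed optimality system, and it again rests on (1). Its shortest form known to us is in the proof of [6, Theorem 1].

Our contribution is a simpler proof; the rate is not new. We show that at least half of the $L^1$-error of the control lies where the corresponding component of $\sigma^0$ is $\mathcal O(h+\alpha)$. The error is therefore bounded by a multiple of the measure of this set, and (1) is not needed. All information about Euler's method comes from a single comparison lemma. Remark 2 compares the argument with the earlier ones and credits the ideas it shares with them.

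The rest of this section contains the assumptions and two elementary consequences. Section 2 introduces the discrete problem and proves the comparison lemma. The error estimates follow in Sect. 3, and Sect. 4 shows that their exponent is sharp. From control theory we use only the classical first-order necessary conditions (4) and (7).

We write $|y|:=\sum_j|y_j|$ for vectors and use the induced norm for matrices. Other norms, such as those of [11], change only the constants. For functions we put $\|y\|_1:=\int_0^T|y(t)|\,dt$ and $\|y\|_\infty:=\operatorname{ess\,sup}_t|y(t)|$. The set of measurable functions $u\colon[0,T]\to U$ is denoted by $\mathcal U$, and the set of feasible pairs of (OS) by $\mathcal F$. We put $\rho:=\max_j(b_{u,j}-b_{l,j})$. In the proofs, the generic constant $c$ and the constants in $\mathcal O(\cdot)$ depend only on the data of (OS).

For $u\in\mathcal U$ let $x[u]$ and $\lambda[u]$ be the solutions of the *system equation* and the *adjoint equation*

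$$
\dot x=Ax+Bu,\qquad x(0)=a,\tag{2}
$$

$$
-\dot\lambda=A^\top\lambda+Wx+Su+w,\qquad\lambda(T)=Qx(T)+q,\tag{3}
$$

and define the *switching function* $\sigma[u]:=B^\top\lambda[u]+S^\top x[u]+r$. Since $U$ is bounded, variation of constants bounds first $x[u]$ and then $\lambda[u]$, and the equations bound their derivatives. Hence $x[u]$, $\lambda[u]$ and $\sigma[u]$ are bounded and Lipschitz continuous, uniformly in $u\in\mathcal U$.

As in [11], convexity is a standing assumption:

**(AC)** The matrices $Q$ and $W(t)$ are symmetric, and all $(z,v)\in\mathcal F-\mathcal F$ satisfy

$$
z(T)^\top Qz(T)+\int_0^T\big(z^\top Wz+2z^\top Sv\big)\,dt\ge0 .
$$

It has the following standard consequence.

**Lemma 1.1** *If (AC) holds, then $\int_0^T(\sigma[u]-\sigma[\tilde u])^\top(u-\tilde u)\,dt\ge0$ for all $u,\tilde u\in\mathcal U$.*

*Proof* Put $v:=u-\tilde u$, $z:=x[u]-x[\tilde u]$ and $\mu:=\lambda[u]-\lambda[\tilde u]$. By (2) and (3),

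$$
\tfrac{d}{dt}(\mu^\top z)=\mu^\top Bv-z^\top Wz-z^\top Sv,\qquad z(0)=0,\qquad\mu(T)=Qz(T).
$$

Integration gives

$$
\int_0^T(B^\top\mu+S^\top z)^\top v\,dt=z(T)^\top Qz(T)+\int_0^T\big(z^\top Wz+2z^\top Sv\big)\,dt\ge0.\qquad\square
$$

Let $(x^0,u^0)$ be a solution of (OS), and put $\lambda^0:=\lambda[u^0]$ and $\sigma^0:=\sigma[u^0]$. By Pontryagin's *minimum principle*, $u^0(t)$ minimizes $u\mapsto\sigma^0(t)^\top u$ over $U$ for almost every $t$. As $U$ is a box, this means

$$
\sigma_j^0(t)\big(u_j-u_j^0(t)\big)\ge0\qquad\forall u\in U,\quad j=1,\dots,m,\quad\text{a.e. on }[0,T].\tag{4}
$$

The structural assumptions of [11] involve an integer $k\ge1$:

**(A1)** Each component $\sigma_j^0$ has finitely many zeros, all lying in $(0,T)$.

**(A2)$^k$** There are $\bar\sigma,\bar\tau>0$ such that $|\sigma_j^0(t)|\ge\bar\sigma|t-s|^k$ whenever $\sigma_j^0(s)=0$, $t\in[0,T]$ and $|t-s|\le\bar\tau$.

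We need them only to estimate the function

$$
\omega(\delta):=\sum_{j=1}^m\operatorname{meas}\{t\in[0,T]: |\sigma_j^0(t)|<\delta\},\qquad\delta>0 .
$$

**Lemma 1.2** *If (A1) and (A2)$^k$ hold, there is a constant $c_\omega$ with $\omega(\delta)\le c_\omega\min\{1,\delta\}^{1/k}$ for all $\delta>0$.*

*Proof* By continuity and compactness there is $\delta_0\in(0,1]$ such that, for each $j$, we have $|\sigma_j^0(t)|\ge\delta_0$ whenever $t$ has distance at least $\bar\tau$ from all zeros of $\sigma_j^0$. For $\delta\le\delta_0$, the inequality $|\sigma_j^0(t)|<\delta$ therefore forces $|t-s|<(\delta/\bar\sigma)^{1/k}$ for one of the finitely many zeros $s$. This proves the claim for $\delta\le\delta_0$. For $\delta>\delta_0$ use $\omega(\delta)\le mT$. $\square$

## 2 The discrete regularization

Let $N\ge1$, $h:=T/N$, $t_i:=ih$ and $\alpha\ge0$. We abbreviate $A_i:=A(t_i)$, and likewise for the other data. The discrete problem $(\mathrm{OS})_N^\alpha$ is to minimize

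$$
\tfrac12x_{h,N}^\top Qx_{h,N}+q^\top x_{h,N}+h\sum_{i=0}^{N-1}\Big(\tfrac\alpha2u_{h,i}^\top u_{h,i}+\tfrac12x_{h,i}^\top W_ix_{h,i}+x_{h,i}^\top S_iu_{h,i}+w_i^\top x_{h,i}+r_i^\top u_{h,i}\Big)
$$

subject to $u_{h,i}\in U$ and

$$
x_{h,i+1}=x_{h,i}+h\,(A_ix_{h,i}+B_iu_{h,i}),\qquad x_{h,0}=a,\tag{5}
$$

for $i=0,\dots,N-1$. A solution exists because $U$ is compact. Let $(x_h,u_h)$ be any solution; its dependence on $\alpha$ is suppressed in the notation. Its *discrete adjoint state* is defined by

$$
\lambda_{h,i}=\lambda_{h,i+1}+h\,\big(A_i^\top\lambda_{h,i+1}+W_ix_{h,i}+S_iu_{h,i}+w_i\big),\qquad\lambda_{h,N}=Qx_{h,N}+q,\tag{6}
$$

and its *discrete switching function* by

$$
\sigma_{h,i}:=\alpha u_{h,i}+B_i^\top\lambda_{h,i+1}+S_i^\top x_{h,i}+r_i .
$$

We extend $x_h$ and $\lambda_h$ to $[0,T]$ by linear interpolation. On $[t_i,t_{i+1})$ we set $u_h(t):=u_{h,i}$ and $\sigma_h(t):=\sigma_{h,i}$.

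Once the states are eliminated by (5), the gradient of the discrete cost with respect to $u_{h,i}$ is $h\sigma_{h,i}$. The first-order necessary condition on the convex set $U^N$ is therefore the *discrete minimum principle*

$$
\sigma_h(t)^\top\big(u-u_h(t)\big)\ge0\qquad\forall u\in U,\quad t\in[0,T).\tag{7}
$$

The next lemma compares the discrete trajectories with the exact trajectories of an arbitrary admissible control. The choice $u=u_h$ gives consistency. The choice $u=u^0$ will carry the control error over to the state and the adjoint state.

**Lemma 2.1** *There are constants $c,K>0$, depending only on the data of (OS), such that*

$$
\|x_h-x[u]\|_\infty+\|\lambda_h-\lambda[u]\|_\infty\le c\,\big(h+\|u_h-u\|_1\big)\qquad\forall u\in\mathcal U\tag{8}
$$

*and*

$$
\|\sigma_h-\sigma[u_h]\|_\infty\le K(h+\alpha).\tag{9}
$$

*Proof* Write $x:=x[u]$, $\lambda:=\lambda[u]$ and

$$
e_i:=x_{h,i}-x(t_i),\qquad d_i:=\lambda_{h,i}-\lambda(t_i),\qquad\eta_i:=h^2+\int_{t_i}^{t_{i+1}}|u_h-u|\,dt .
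$$

Integrate (2) and (3) over $[t_i,t_{i+1}]$. On the right-hand sides replace $u$ by $u_{h,i}$, $\lambda$ by $\lambda(t_{i+1})$, and all other functions by their values at $t_i$. Since $x$, $\lambda$ and the data are uniformly bounded and Lipschitz continuous, and $U$ is bounded, the integrals change by $\mathcal O(\eta_i)$. Subtracting the results from (5) and (6) gives

$$
\begin{aligned}
e_{i+1}&=(I+hA_i)\,e_i+\mathcal O(\eta_i), & e_0&=0,\\
d_i&=(I+hA_i^\top)\,d_{i+1}+hW_ie_i+\mathcal O(\eta_i),\qquad & d_N&=Qe_N .
\end{aligned}
$$

A product of at most $N$ of the matrices in parentheses has norm at most $(1+ch)^N\le\exp(cT)$. Put $\eta:=\sum_i\eta_i=Th+\|u_h-u\|_1$. The first line yields $\max_i|e_i|=\mathcal O(\eta)$, and then the second yields $\max_i|d_i|=\mathcal O(\eta)$. This proves (8), because $x$ and $\lambda$ differ from their linear interpolants by $\mathcal O(h)$.

For $u=u_h$ we have $\eta=Th$, so

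$$
\sigma_{h,i}-\sigma[u_h](t_i)=\alpha u_{h,i}+B_i^\top\big(d_{i+1}+\lambda(t_{i+1})-\lambda(t_i)\big)+S_i^\top e_i=\mathcal O(h+\alpha).
$$

Now (9) follows from the uniform Lipschitz continuity of $\sigma[u_h]$. $\square$

## 3 Hölder-type error estimates

**Theorem 3.1** *Let (AC) hold, and let $(x^0,u^0)$ be a solution of (OS) satisfying (A1) and (A2)$^k$. Then there is a constant $C$ such that for all $N\ge1$, all $\alpha\ge0$ and every solution $(x_h,u_h)$ of $(\mathrm{OS})_N^\alpha$, with adjoint state $\lambda_h$,*

$$
\|u_h-u^0\|_1+\|x_h-x^0\|_\infty+\|\lambda_h-\lambda^0\|_\infty\le C\min\{1,h+\alpha\}^{\frac1k}\le C\,(h+\alpha)^{\frac1{k+1}} .
$$

The last bound is the assertion of [11, Theorem 5.1], here without a restriction on $h$.

*Proof* Put $v:=u_h-u^0$ and $\varepsilon:=K(h+\alpha)$. We use in turn (4), Lemma 1.1, (7) with $u=u^0(t)$, and (9):

$$
\sum_{j=1}^m\int_0^T|\sigma_j^0|\,|v_j|\,dt=\int_0^T(\sigma^0)^\top v\,dt\le\int_0^T\sigma[u_h]^\top v\,dt\le\int_0^T(\sigma[u_h]-\sigma_h)^\top v\,dt\le\varepsilon\|v\|_1 .\tag{10}
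$$

Since $|v_j|\le\rho$, we have almost everywhere

$$
|v_j|\le\frac{|\sigma_j^0|\,|v_j|}{2\varepsilon}+\rho\,\mathbf 1_{\{|\sigma_j^0|<2\varepsilon\}} .\tag{11}
$$

Integrating, summing over $j$ and inserting (10), we get $\|v\|_1\le\frac12\|v\|_1+\rho\,\omega(2\varepsilon)$. Thus

$$
\|u_h-u^0\|_1\le2\rho\,\omega\big(2K(h+\alpha)\big).\tag{12}
$$

Let $\theta:=\min\{1,h+\alpha\}$. By Lemma 1.2, the right-hand side of (12) is at most a constant multiple of $\theta^{1/k}$. So is $h$, because $h\le\max\{1,T\}\,\theta$. Hence (8) with $u=u^0$ gives a bound of the same order for the state and the adjoint state. Finally, $\theta^{1/k}\le\theta^{1/(k+1)}\le(h+\alpha)^{1/(k+1)}$. $\square$

Coupling the two parameters gives the following statement, which contains [11, Corollary 5.2].

**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $\alpha=c_\alpha h$ with a fixed $c_\alpha\ge0$. Then the three errors are at most $C'h^{1/k}$, where $C'$ does not depend on $N$ or on the discrete solution.*

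*Remark 1* The proof uses only (5)–(7), so it applies to every stationary point of $(\mathrm{OS})_N^\alpha$, whether or not this problem is convex. Moreover, (12) was obtained without (A1) and (A2)$^k$. Under (AC), the three errors therefore tend to zero as $h+\alpha\to0$ whenever each $\sigma_j^0$ vanishes only on a null set.

*Remark 2* The proof in [11] approximates $u^0$ on the grid using its bounded variation. It then compares the discrete and continuous cost functionals, estimates the optimal values from both sides, and applies a growth estimate for $f$ derived from (1). None of these steps occurs above.

The later approach, in the short form of [6], requires the following steps when it is applied to $(\mathrm{OS})_N^\alpha$:

1. uniform bounds for the discrete trajectories, and from these a bound for their residual in the continuous optimality system;
2. a Gronwall estimate that turns this residual into a perturbation of the switching function;
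3. the monotonicity in Lemma 1.1;
4. the growth inequality (1);
5. a further Gronwall estimate for the errors in state and adjoint state.

We keep step 3, and the use of the variational inequalities in (10) is taken from that approach. Steps 1, 2 and 5 are replaced by Lemma 2.1. It inserts the exact trajectory into the scheme, as in the classical analysis of Euler's method, and so needs no a priori bound for discrete trajectories. Step 4 is replaced by the pointwise inequality (11).

Bounds for $\omega$ as in Lemma 1.2 are the measure conditions of [5, 13]. Splitting the domain according to the size of the switching function is also a known device. It is how (1) is proved, with a threshold chosen in terms of $\|u-u^0\|_1$; see [12] and [4, Lemma 8]. A threshold proportional to $\alpha$, applied to the regularized adjoint state, appears in the proof of [4, Theorem 15]. In (11) we apply the threshold to $\sigma^0$ and fix it at twice the consistency error. The inequality for $\|v\|_1$ is then linear, and the exponent $k$ enters only through Lemma 1.2.

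## 4 Example

The exponent $1/k$ in Theorem 3.1 cannot be increased, even for $\alpha=0$.

*Example 4.1* Let $r(t):=|t-\frac12|^k-(1-t)$ and consider

$$
\min\int_0^1\big(x(t)+r(t)u(t)\big)\,dt\qquad\text{s.t.}\quad\dot x=u,\quad x(0)=0,\quad-1\le u\le1 .
$$

Here $\lambda^0(t)=1-t$ and $\sigma^0(t)=|t-\frac12|^k$, so $u^0\equiv-1$, and (AC), (A1) and (A2)$^k$ hold. From (6) we get $\lambda_{h,i}=1-t_i$, and hence

$$
\sigma_{h,i}=\alpha u_{h,i}+|t_i-\tfrac12|^k-h .
$$

Suppose that $\delta:=(h+\alpha/2)^{1/k}\le\frac12$, and let $|t_i-\frac12|<\delta$. Then $u_{h,i}>-\frac12$, since otherwise $\sigma_{h,i}<0$ and (7) would force $u_{h,i}=1$. As $\delta\ge h$, there are at least $2\delta/h-1\ge\delta/h$ such indices $i$. Therefore

$$
x_h(1)-x^0(1)=\|u_h-u^0\|_1\ge\tfrac12\,(h+\alpha/2)^{1/k}.
$$

## 5 Conclusions

Under Assumptions (AC), (A1) and (A2)$^k$, the main theorem of [11] follows from one integration by parts, one comparison lemma for Euler's method and the pointwise inequality (11). These bound the control error directly by the measure of the sets on which the components of the switching function are $\mathcal O(h+\alpha)$. The assumptions on the zeros serve only to estimate this measure, and they give the sharp order $(h+\alpha)^{1/k}$.
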